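# On persistently exciting inputs with a fixed number of levels for data-driven control of polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known designs of persistently exciting inputs for nonlinear systems use more amplitude levels as the degree of the basis functions grows. We determine when this growth can be avoided. Consider discrete-time polynomial systems of given dimensions and degree whose state Jacobian is not identically singular. For every $\varepsilon>0$, almost every sufficiently large finite set of levels has the following property. For every $d$, a single input of length $O(r^{1+\varepsilon})$ with these levels excites all $r$ state monomials of degree at most $d$. It does so for all these systems and all initial states, provided that the system is accessible from the states it visits. The levels do not depend on $d$, and no input shorter than $r$ can work. This input is drawn at random. For repeated experiments from one accessible state, we give an explicit design of size polynomial in $d$. If the Jacobian is identically singular, the number of levels must grow at least linearly in $d$.

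## I. Introduction

Data-driven control of linear systems rests on the fundamental lemma [2]. An input that is persistently exciting (PE) of sufficient order produces informative data for every controllable system and every initial state. Such inputs are called universal, and they are now well understood [3], [4].

Methods for nonlinear systems require rank conditions on basis functions evaluated along the measured trajectory, see, e.g., [5], [6]. Alsalti, Lopez and Müller [1] asked how to meet these conditions by the choice of the input alone. For linear systems, they used impulses of one size. For SISO flat systems and powers of single coordinates up to degree $d$, they used $d(n+1)$ distinct amplitudes, each in a separate experiment from the origin. For general locally reachable systems, they showed only that suitable inputs exist, and these inputs depend on the unknown dynamics.

The growing number of amplitudes is familiar from system identification. Volterra filters of degree $d$ need $d+1$ levels [7], and multilevel signals are recommended for nonlinear systems in general [8]. Other guarantees use small signals near an equilibrium [9], or continuously distributed random inputs applied to a fixed analytic system [10], [11]. Universal inputs for observability and identifiability go back to Sontag [12], [13] and are also chosen from a continuum. To our knowledge, no published result gives a finite set of levels that excites state monomials of every degree for a general class of nonlinear systems.

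We give such a result for polynomial systems $x_{k+1}=f(x_k,u_k)$ of bounded degree that are *regular*, meaning that $\det\partial f/\partial x$ is not the zero polynomial. They need not be stable, invertible, input-affine or flat, and they need not have an equilibrium. There are three contributions.

1. We give explicit experiments, independent of $f$, that excite all monomials of degree at most $d$ from any common accessible initial state. Their levels do not depend on $d$ (Theorem 3).
2. As the main result, we show that a single experiment of almost optimal length suffices, again with levels that do not depend on $d$. The same input works for all regular systems and all trajectories that remain among accessible states (Theorem 5).
3. We show that no fixed finite set of levels works for any system that is not regular (Theorem 6).

The proofs reduce the problem to a linear one. A rank defect at algebraically independent levels is a polynomial identity, so it persists at complex levels. With complex inputs, the system can be steered onto a closed loop and linearized there. The loop is never applied in an experiment.

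Section II collects preliminaries. Section III treats linear systems, and Sections IV and V treat nonlinear ones. Section VI gives examples and Section VII concludes.

## II. Notation and Preliminaries

*Notation:* For $d\ge1$, let $\mathcal P_d$ be the space of complex polynomials in $n$ variables of degree at most $d$. Its dimension is $r=\binom{n+d}{n}$. A subset of $\mathbb C^n$ is *$d$-rich* if no nonzero $P\in\mathcal P_d$ vanishes on it. For subsets of $\mathbb R^n$, it suffices to test real $P$. A finite set is $d$-rich exactly when the matrix of monomials evaluated on it has rank $r$. Invertible affine maps preserve this property.

A *word* is a finite input sequence. Words are concatenated in the order of time, and powers denote repetition. An *alphabet* is a finite set $\mathcal A\subset\mathbb R^m$ of input levels, also called letters.

Except in Section IV-B, we consider
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$
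where $f$ is an unknown real polynomial map of degree at most $D\ge1$. The state reached from $x$ under the word $w$ is $f_w(x)$. The coefficients of $f$ and the entries of a state $x$ are together
$$p=n\binom{n+m+D}{D}+n$$
real numbers. They generate a field denoted by $\mathbb Q(f,x)$.

**Definition 1.** An alphabet is *$q$-generic* if it contains $q$ letters whose $qm$ entries are algebraically independent over $\mathbb Q$.

Almost every choice of $q$ letters is $q$-generic. By the Lindemann–Weierstrass theorem, one explicit choice of entries is $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, indexed by the primes. Rational scalings and shifts place these letters in any prescribed nonempty open set.

**Definition 2.** Input-state data from one or several experiments with inputs in $\mathcal A$ are *$(d,L)$-exciting* if, for every $v\in\mathcal A^L$, the states $x_k$ with $u_{[k,k+L-1]}=v$ form a $d$-rich set.

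This notion implies the usual rank conditions. For a vector $\Theta(x,u)$ of basis functions, let $\mathcal H_L(\hat\Theta)$ be the depth-$L$ Hankel matrix of $\hat\Theta_k=\Theta(x_k,u_k)$. For several experiments, the Hankel matrices are placed side by side [14].

**Lemma 1.** *Let $\Theta$ be polynomial in $x$ of degree at most $d_0$, and let the data be $(d,L)$-exciting with $d\ge d_0D^{L-1}$. Then the image of $\mathcal H_L(\hat\Theta)$ contains the stacked values of $\Theta$ along every length-$L$ trajectory with inputs in $\mathcal A$. If the entries of $\Theta$ are linearly independent on $\mathbb R^n\times\mathcal A$, then $\mathcal H_1(\hat\Theta)$ has full row rank.*

*Proof.* Let $\rho^\top\mathcal H_L(\hat\Theta)=0$ and $v\in\mathcal A^L$. The product of $\rho^\top$ with the stacked values along the trajectory from $x$ under $v$ is a polynomial in $x$ of degree at most $d$. It vanishes on a $d$-rich set, so it is zero. This proves the first claim. The data are also $(d,1)$-exciting, and the case $L=1$ gives the second claim. ∎

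If $q\ge\binom{m+D}{m}$, no nonzero polynomial of degree at most $D$ vanishes on a $q$-generic alphabet, since the corresponding interpolation determinant is a nonzero polynomial over $\mathbb Q$. The second claim then covers all linearly independent polynomial basis functions of degree at most $D$ in $u$.

For $L\ge2$, Lemma 1 gives the largest rank attainable over $\mathcal A$, which need not be full. For instance, the basis functions of [1, Thm. 6] satisfy $\xi_{2,k}=\xi_{1,k+1}$, so the full rank stated there is not attainable when $n,L\ge2$.

**Definition 3.** The set $X_\mu$ of *accessible* states consists of all $x$ for which $\{f_w(x):w\in(\mathbb R^m)^\mu\}$ has nonempty interior.

The local reachability assumption of [1] implies $0\in X_\mu$. The next lemma shows that $\mu$ can be chosen without knowing $f$.

**Lemma 2.** *There is a polynomial $G_\mu$ in $x$ and the coefficients of $f$ such that $X_\mu=\{x:G_\mu\neq0\}$. Moreover, there is $\mu^*=\mu^*(n,m,D)$ such that $X_\mu\subseteq X_{\mu^*}$ for all $\mu$ and all regular $f$.*

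*Proof.* By Sard's theorem and the implicit function theorem, $x\in X_\mu$ if and only if $\partial f_w(x)/\partial w$ has rank $n$ for some $w$. Regard the $n\times n$ minors of this matrix as polynomials in $w$, and let $G_\mu$ be the sum of the squares of their coefficients.

The ideals $(G_1,\dots,G_j)$ stabilize at some $j=\mu^*$. Hence $X_\mu\subseteq\bigcup_{j\le\mu^*}X_j$. If $f$ is regular, it is a submersion on an open dense set. It therefore maps sets with nonempty interior to such sets, and $X_j\subseteq X_{j+1}$. ∎

From now on, $\mu$ is fixed. We also use two standard consequences of cylindrical algebraic decomposition.

**Lemma 3** ([15, Chs. 5, 7, 11]). *For each $n$ there is $\gamma$ with the following property. Let $Q_i,G_i$, $i=1,\dots,M$, be real polynomials in $(\lambda,x)\in\mathbb R^\nu\times\mathbb R^n$ of degree at most $\Delta$, where $\Delta\ge2$. Put $Y_i(\lambda)=\{x:Q_i=0,\ G_i\ne0\}$.*

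*(a) Each $Y_i(\lambda)$ is a union of at most $\Delta^\gamma$ connected semialgebraic analytic submanifolds, called cells.*

*(b) As $\lambda$ varies, the set $\{i:Y_i(\lambda)\neq\emptyset\}$ takes at most $(M\Delta^\gamma)^\nu$ values.*

The cells in (a) are analytic because the roots defining them have constant multiplicity. For (b), eliminating $x$ from one pair gives at most $\Delta^{\gamma'}$ polynomials in $\lambda$ of degree at most $\Delta^{\gamma'}$, where $\gamma'$ depends only on $n$. Emptiness of $Y_i(\lambda)$ is constant on each connected component of a sign condition on these polynomials. Finally, the sign conditions on $a$ polynomials of degree at most $b$ in $\nu$ variables have at most $(10ab)^\nu$ components in total.

## III. PE for LTI Systems

Consider the complex linear system with an invertible matrix $A\in\mathbb C^{n\times n}$, zero initial state, and additive inputs taken from $\zeta_0=0,\zeta_1,\dots,\zeta_h\in\mathbb C^n$. A *pattern* is a finite sequence $\pi=(i_1,\dots,i_t)$ of indices in $\{0,\dots,h\}$. It leads to the state
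$$z(\pi)=\sum_{j=1}^tA^{t-j}\zeta_{i_j}.\tag{2}$$

Let $R=\binom{n+d^2}{n}$, and let $\Pi_d(h)$ consist of the patterns
$$(0^{l-1}1)^{k_1}(0^{l-1}2)^{k_2}\cdots(0^{l-1}h)^{k_h},\qquad k_i\ge0,\quad \sum_ik_i\le d,\quad 1\le l\le R.\tag{3}$$
Each is a train of at most $d$ pulses with spacing $l$. The following theorem shows that varying the spacing can replace varying the amplitude.

**Theorem 1.** *If $\zeta_1,\dots,\zeta_h$ span $\mathbb C^n$, then $\{z(\pi):\pi\in\Pi_d(h)\}$ is $d$-rich.*

*Proof.* Let $P\in\mathcal P_d$ vanish on this set. Fix $k_1,\dots,k_h$, and let $i_1,\dots,i_e$ be the nonzero entries of (3), in order. The algebra $\mathbb C[A]$ of polynomials in $A$ has dimension at most $n$. On it, define
$$Q(M)=P\Big(\sum_{j=1}^eM^{e-j}\zeta_{i_j}\Big).$$
Then $\deg Q\le d^2$, and $Q(A^l)=0$ for $1\le l\le R$.

The polynomials of degree at most $d^2$ on $\mathbb C[A]$ form a space of dimension at most $R$. The operator $(SQ)(M)=Q(AM)$ is invertible on this space. By the Cayley–Hamilton theorem, the identity is a linear combination of $S,\dots,S^R$. Evaluating at $M=I$ gives $Q(I)=0$, that is, $P(\sum_ik_i\zeta_i)=0$.

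The polynomial $k\mapsto P(\sum_ik_i\zeta_i)$ has degree at most $d$ and vanishes at all nonnegative integer points with $\sum_ik_i\le d$. By Newton interpolation it is zero. Since the $\zeta_i$ span $\mathbb C^n$, we get $P=0$. ∎

For a short single experiment, we need short patterns that avoid a given hypersurface with constant probability. Fix integers $s\ge1$ and $K\ge2$, put $h=ns$, and let
$$\{\zeta_1,\dots,\zeta_h\}=\{K^ae_b:\ 0\le a<s,\ 1\le b\le n\},\tag{4}$$
where $e_b$ is the $b$-th unit vector.

**Theorem 2.** *Let (4) hold, and let $\pi$ be uniformly distributed on $\{0,\dots,h\}^t$. For every nonzero $P\in\mathcal P_d$,*
$$\Pr[P(z(\pi))=0]\le\frac d{K^s}+h(h+1)K\sqrt{\frac{2n\log(td+1)}t}.\tag{5}$$

*Proof.* Write $z=z(\pi)$, $M_j=A^{t-j}$ and $z^{(j)}=z-M_j\zeta_{i_j}$. Then $z^{(j)}$ is independent of $i_j$. For $y\in\mathbb Z^n$, define
$$\varphi(y)=\frac1t\sum_{j=1}^t\Pr[P(z^{(j)}+M_jy)=0].$$
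The left side of (5) is the average of $\varphi(\zeta_0),\dots,\varphi(\zeta_h)$. Since $M_j$ is invertible, $y\mapsto P(z^{(j)}+M_jy)$ is a nonzero polynomial of degree at most $d$. By the Schwartz–Zippel lemma [16], the average of $\varphi$ over the grid $\{0,\dots,K^s-1\}^n$ is at most $d/K^s$.

It remains to show that $\varphi$ varies slowly. Fix $y$ and $i\ge1$, and put $\sigma_j=\mathbf 1[i_j=i]-\mathbf 1[i_j=0]$. Conditioning on $i_j$ gives
$$\varphi(y+\zeta_i)-\varphi(y)=\frac{h+1}t\,\mathbb E\sum_{j=1}^t\sigma_j\mathbf 1[P(z+M_jy)=0].\tag{6}$$

Over any field, $t$ polynomials of degree at most $d$ in $n$ variables have at most $\binom{td+n}{n}\le(td+1)^n$ zero patterns [17]. The vector of indicators in (6) therefore lies in a deterministic set $E\subseteq\{0,1\}^t$ with $|E|\le(td+1)^n$. The $\sigma_j$ are independent, centered and bounded by one. The sub-Gaussian maximal inequality [18, Sec. 2.5] gives, for either sign,
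$$\mathbb E\max_{\chi\in E}\Big(\pm\sum_j\sigma_j\chi_j\Big)\le\sqrt{2t\log|E|}.$$
Hence (6) is at most $(h+1)\sqrt{2n\log(td+1)/t}$ in absolute value.

By expansion in base $K$, each grid point is a sum of at most $h(K-1)$ vectors from (4). It is thus at most $hK$ steps away from each of $\zeta_0,\dots,\zeta_h$. Comparing the two averages proves (5). ∎

**Remark 1.** Theorem 2 is an inequality of Littlewood–Offord type. Bounds for a fixed hypersurface without line segments are proved in [19]. The idea of bounding the sensitivity to single summands comes from that line of work. Here we need the dependence on $d$, which the $s$ pulse sizes in (4) make weak.

## IV. PE for Locally Reachable Nonlinear Systems

### A. Polynomial systems

We first construct the complex loop mentioned in the introduction.

**Lemma 4.** *Let $f$ be regular and $x\in X_\mu$. There are $y\in\mathbb C^n$ and complex words $b^*$ and $c^*$, of lengths $\mu$ and $2\mu$, such that*
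$$f_{b^*}(x)=y,\qquad f_{c^*}(y)=y.$$
*Moreover, at $(y,c^*)$, the derivative $A=\partial f_c(y)/\partial y$ is invertible and $B=\partial f_c(y)/\partial c$ has rank $n$.*

*Proof.* Let $\Omega\subseteq\mathbb C^n\times\mathbb C^{m\mu}$ be the Zariski open set of pairs $(y,w)$ at which $\partial f_w(y)/\partial y$ is invertible and $\partial f_w(y)/\partial w$ has rank $n$.

The second condition holds somewhere because $x\in X_\mu$. The determinant in the first is the product of the factors $\det(\partial f/\partial x)(y_j,w_j)$, $0\le j<\mu$, along the trajectory from $y$. If the factors before the $j$-th are nonzero polynomials, the image of $(y,w)\mapsto(y_j,w_j)$ has nonempty interior. By regularity, the $j$-th factor is then nonzero as well. Both conditions thus define nonempty Zariski open sets, so $\Omega\ne\emptyset$.

The map $(y,w)\mapsto(y,f_w(y))$ is a submersion on $\Omega$. By Chevalley's theorem, the image of $\Omega$ contains a nonempty Zariski open set $O\subseteq\mathbb C^{2n}$. Likewise, the image of $w\mapsto f_w(x)$ contains a nonempty Zariski open set $O'\subseteq\mathbb C^n$.

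Choose $(y,y')$ such that $(y,y')\in O$, $(y',y)\in O$ and $y\in O'$. Let $b^*$ steer $x$ to $y$. Let $c^*$ steer $y$ to $y'$ and back, using two pairs in $\Omega$. Then $A$ is a product of two invertible matrices, and the last $m\mu$ columns of $B$ have rank $n$. ∎

Fix $h$ and a $q$-generic alphabet with
$$q=p+\mu(2h+3).\tag{7}$$
A *pack* is obtained by selecting $\mu(2h+3)$ of the $q$ generic letters. In a fixed order, they are arranged into one word $b$ of length $\mu$ and words $c_0,\dots,c_h$ of length $2\mu$. No letter is used twice. For a pattern $\pi=(i_1,\dots,i_t)$, write $c(\pi)=c_{i_1}\cdots c_{i_t}$.

**Lemma 5.** *Let $f$ be regular and $x\in X_\mu$. There are a pack and an invertible $A\in\mathbb C^{n\times n}$ such that, for all $\zeta_1,\dots,\zeta_h$, all $d$ and every finite set $\Pi$ of patterns,*
$$\{z(\pi):\pi\in\Pi\}\text{ is $d$-rich}\ \Longrightarrow\ \{f_{b\,c(\pi)}(x):\pi\in\Pi\}\text{ is $d$-rich}.$$

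*Proof.* The field $\mathbb Q(f,x)$ has transcendence degree at most $p$. Hence at least $qm-p$ entries of the generic letters are algebraically independent over it. Discard the at most $p$ letters that contain one of the other entries. By (7), enough letters remain to form a pack, and its entries are algebraically independent over $\mathbb Q(f,x)$. Take $y,b^*,c^*,A,B$ from Lemma 4.

Suppose that the states $f_{b\,c(\pi)}(x)$, $\pi\in\Pi$, are not $d$-rich. Then all $r\times r$ minors of their monomial matrix vanish. These minors are polynomials in the entries of the pack with coefficients in $\mathbb Q(f,x)$. By algebraic independence, they are zero polynomials. The states therefore fail to be $d$-rich for *every* complex choice of $b,c_0,\dots,c_h$.

Let $B^+$ be a right inverse of $B$, and choose $b=b^*$ and $c_i=c^*+\delta B^+\zeta_i$. Induction on the length of $\pi$ gives
$$f_{b\,c(\pi)}(x)=y+\delta z(\pi)+O(\delta^2).$$
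For every $\delta\neq0$, the monomial matrix of the points $(f_{b\,c(\pi)}(x)-y)/\delta$ has rank less than $r$. So does its limit as $\delta\to0$. Hence the points $z(\pi)$ are not $d$-rich. ∎

The suitable pack depends on $f$ and $x$, but the number of packs does not depend on $d$. We can therefore use all of them.

**Theorem 3.** *Let $\mathcal A$ be $q$-generic with $q=p+\mu(2n+3)$, and let $h=n$. Given $d$ and $L$, consider the inputs*
$$b\,c(\pi)\,v\qquad\text{for all packs, all }\pi\in\Pi_d(n),\text{ and all }v\in\mathcal A^L.\tag{8}$$
*If they are applied to any regular system (1) from any common initial state $x_0\in X_\mu$, the resulting data are $(d,L)$-exciting.*

*Proof.* Take the pack and the matrix $A$ that Lemma 5 provides for $(f,x_0)$, and put $\zeta_i=e_i$. By Theorem 1 and Lemma 5, the states $f_{b\,c(\pi)}(x_0)$, $\pi\in\Pi_d(n)$, form a $d$-rich set. Every $v\in\mathcal A^L$ is applied at each of them. ∎

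With the other parameters fixed, (8) consists of $O(d^{3n})$ experiments of length $O(d^{2n+1})$. For regular polynomial systems and the basis functions of Lemma 1, it replaces the model-dependent inputs of [1, Lemma 1] by a formula.

### B. Analytic systems with controllable linearization

At an equilibrium with invertible and controllable linearization, the zero input serves as the loop. This gives sparse inputs as in [1], now with a single amplitude. Let $h=nm$. Let $c_0$ be the zero word of length $n$, and let $c_1,\dots,c_h$ be the words of length $n$ that contain one unit pulse in one channel and are zero otherwise.

**Theorem 4.** *Let $f$ be real analytic on $\mathbb R^n\times\mathbb R^m$ with $f(0,0)=0$. Let its linearization $(A_0,B_0)$ at the origin be controllable, with $A_0$ invertible. Let $\theta_1,\dots,\theta_{\bar r}$ be linearly independent real analytic functions on $\mathbb R^n$. Choose $d$ such that their Taylor polynomials of degree $d$ at the origin are linearly independent. Then the matrix*
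$$\big[\theta_j(f_{\delta c(\pi)}(0))\big]_{1\le j\le\bar r,\ \pi\in\Pi_d(h)}$$
*has rank $\bar r$ for all $\delta$ outside a closed discrete subset of $\mathbb R$.*

*Proof.* We have $f_{\delta c(\pi)}(0)=\delta z(\pi)+O(\delta^2)$, where $A=A_0^n$ and the $\zeta_i$ are the columns of the controllability matrix. After row reduction, we may assume that the lowest-degree homogeneous parts $P_j$ of the $\theta_j$ are linearly independent, with degrees $d_j\le d$.

Divide row $j$ by $\delta^{d_j}$ and let $\delta\to0$. The limit is $[P_j(z(\pi))]$, which has rank $\bar r$ by Theorem 1. Hence some $\bar r\times\bar r$ minor of the original matrix is a nonzero analytic function of $\delta$. ∎

Scaling arguments of this kind appear in [9], and lowest-degree parts are used for interpolation in [20].

## V. PE from a Single Experiment

We return to polynomial systems and remove the need to reset the state. Given $d$ and $L$, call an input over $\mathcal A$ *universal* if it produces $(d,L)$-exciting data for every regular system (1) and every initial state whose trajectory under this input stays in $X_\mu$.

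Fix $s\ge1$, put $h=ns$, and let $\mathcal A$ be $q$-generic with $q$ as in (7). Put
$$K=\lceil(4d)^{1/s}\rceil,\qquad t=\lceil C_0K^2\log(2d)\rceil,$$
where $C_0=C_0(n,s)\ge1$ is large enough that the right side of (5) is at most $1/2$ for all $d$. A *burst* is a random word $b\,c(\pi)\,v$. Its pack, its pattern $\pi\in\{0,\dots,h\}^t$ and its ending $v\in\mathcal A^L$ are independent and uniformly distributed. Its length is $\tau=\mu+2\mu t+L$.

**Theorem 5.** *Let $\varepsilon>0$, let $s>8/\varepsilon$ be an integer, and let $\mathcal A$ be $q$-generic with $q=p+\mu(2ns+3)$. There is a constant $C$, depending only on $n,m,D,\mu,L,\varepsilon,s$ and $|\mathcal A|$, such that for every $d$ there are integers $T\le Cr^{\varepsilon/2}$ and $N\le Cr^{1+\varepsilon}$ with the following properties.*

*(i) Every input over $\mathcal A$ that contains each word of $\mathcal A^T$ as a consecutive block is universal.*

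*(ii) An input of length $N$ formed from independent bursts is universal with probability at least $1-e^{-r}$.*

*Proof.* Below, $C$ may change from line to line but has only the stated dependence. Note that
$$\log(2d)\le\tau\le Cd^{2/s}\log(2d).$$
In Steps 1 and 2, fix a regular $f$, a nonzero real $P\in\mathcal P_d$ and $v^*\in\mathcal A^L$. We say that a burst $b\,c(\pi)\,v$ *detects* a state $x$ if $v=v^*$ and $P(f_{b\,c(\pi)}(x))\ne0$.

*Step 1: one state.* Let $x\in X_\mu$. Take the pack and the matrix $A$ of Lemma 5, and the vectors (4). Let $\Pi$ be the set of patterns of length $t$ with $P(f_{b\,c(\pi)}(x))=0$. By Lemma 5, some nonzero element of $\mathcal P_d$ vanishes at all $z(\pi)$, $\pi\in\Pi$. By Theorem 2, $\Pi$ contains at most half of the patterns. There are at most $2^q$ packs, so a burst detects $x$ with probability at least
$$\kappa=2^{-q-1}|\mathcal A|^{-L}.$$
This holds for every $x\in X_\mu$, including states that depend on the letters.

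*Step 2: all states.* For a sequence $w$ of bursts, let $Y_w$ be the set of initial states from which every burst of $w$ starts in $X_\mu$ and fails to detect its starting state. Then
$$Y_w=\{x:Q_w(x)=0,\ G_w(x)\neq0\}.$$
Here $Q_w$ is the sum of $P^2$ over the states at which a burst begins an ending equal to $v^*$. The polynomial $G_w$ is the product of $G_\mu$ over the starting states of the bursts.

Both are polynomials in $x$ and in the vector $\lambda$ of coefficients of $f$ and $P$. The state after $j$ steps has degree at most $(D+1)^j$ in $(\lambda,x)$. If $w$ has $\beta\ge1$ bursts, both degrees are therefore bounded by a number $\Delta_\beta\ge2$ with
$$\log\Delta_\beta\le C\beta\tau.\tag{9}$$

Fix $w$, and append a sequence $w'$ of $\beta'$ independent bursts. Clearly $Y_{ww'}\subseteq Y_w$. Let $\mathcal M$ be one of the cells of $Y_w$ given by Lemma 3(a). There are finitely many possible $w'$, and each $G_{ww'}$ vanishes either on all of $\mathcal M$ or on a nowhere dense subset. We can thus fix a point $x\in\mathcal M$, not depending on $w'$, at which $G_{ww'}$ vanishes only if it vanishes on all of $\mathcal M$.

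Applying Step 1 to each new burst, conditionally on the preceding ones, gives
$$\Pr[x\in Y_{ww'}]\le(1-\kappa)^{\beta'}.$$
Suppose that $x\notin Y_{ww'}$. If $G_{ww'}(x)=0$, then $Y_{ww'}\cap\mathcal M$ is empty. Otherwise $Q_{ww'}(x)\ne0$, and $Y_{ww'}\cap\mathcal M$ is a nowhere dense semialgebraic subset of $\mathcal M$. In both cases its dimension is less than $\dim\mathcal M$, where $\dim\emptyset=-1$. Consequently, if $Y_w$ is nonempty and has at most $M$ cells,
$$\Pr[\dim Y_{ww'}=\dim Y_w]\le Me^{-\kappa\beta'}.\tag{10}$$

Start with the empty sequence, for which $Y_w=\mathbb R^n$ is a single cell. Extend it in $n+1$ stages, to the following total numbers of bursts:
$$\beta_1=\lceil\kappa^{-1}\log(2n+2)\rceil,\qquad \beta_{j+1}=\beta_j+\big\lceil\kappa^{-1}\log\big((2n+2)\Delta_{\beta_j}^\gamma\big)\big\rceil.$$
By (10), each stage fails to lower the dimension of a nonempty set with probability at most $1/(2n+2)$. Call a sequence of $\beta_{n+1}$ bursts a *segment*. A random segment $w$ then satisfies
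$$\Pr[Y_w\ne\emptyset]\le1/2.\tag{11}$$

By (9), $\beta_{j+1}\le C\tau\beta_j$. The length of a segment is therefore
$$T=\tau\beta_{n+1}\le C\tau^{n+1}\le Cr^{\varepsilon/2},$$
where we used $2(n+1)/s<n\varepsilon/2$ and $r\ge d^n/n!$. The number $T$ does not depend on $f$, $P$ or $v^*$.

*Step 3: all systems.* Suppose that an input is not universal. Then there are a regular $f$, a trajectory in $X_\mu$, a word $v^*$ and a nonzero real $P\in\mathcal P_d$ that vanishes at every state where $v^*$ is applied. If a segment $w$ occurs in the input at time $k$, then $x_k\in Y_w$. Hence every segment occurring in the input belongs to
$$\mathcal W(\lambda,v^*)=\{\text{segments }w:Y_w\neq\emptyset\}.$$
By (11), some segment does not belong to this set. This proves (i).

There are at most $|\mathcal A|^T$ segments, and $\lambda$ has at most $p+r$ entries. By Lemma 3(b) and (9), the number of distinct sets $\mathcal W(\lambda,v^*)$ is at most
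$$|\mathcal A|^L\big(|\mathcal A|^T\Delta_{\beta_{n+1}}^\gamma\big)^{p+r}\le e^{CrT}.$$
Those that arise from a regular $f$ and a nonzero $P$ have probability at most $1/2$ by (11). An input made of $J$ independent segments thus fails to be universal with probability at most $e^{CrT}2^{-J}$. After enlarging $C$, this is at most $e^{-r}$ for some $J\le CrT$. Then $N=JT\le Cr^{1+\varepsilon}$, which proves (ii). ∎

Part (i) is a condition on the input alone, as in the fundamental lemma. De Bruijn sequences satisfy it, although they are exponentially long in $T$. In part (ii), one successful draw serves all systems and initial states at once. Its length is optimal up to the factor $Cr^\varepsilon$, since a $d$-rich set has at least $r$ points.

Step 2 is a quantitative form of the descent used to construct universal inputs in [12]. Step 3 follows the idea of correct test sequences [21].

**Remark 2.** Suppose that $\mathcal A$ consists of the $q$ generic letters. Fix $d$, $L$ and the order in which the letters are applied. By the Tarski–Seidenberg theorem, universality is decided by the signs of finitely many nonzero polynomials over $\mathbb Q$ in the letters. None of them vanishes at $\mathcal A$. A universal input therefore remains universal under small changes of its levels. In particular, for each fixed $d$ the levels can be taken rational.

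**Remark 3.** Suppose that the coefficients of $f$ are known polynomials over $\mathbb Q$ in $\nu$ unknown parameters. Then $\mathbb Q(f,x)$ has transcendence degree at most $\nu+n$. Theorems 3 and 5 hold for this family with $p$ replaced by $\nu+n$ in (7). This count is analogous to the count of experiments in [13].

We close the section by showing that regularity is necessary, even for a single known system.

**Theorem 6.** *Suppose that (1) is not regular. If the states reachable from $x_0$ with inputs in $\mathcal A$ form a $d$-rich set, then $|\mathcal A|\ge d/D^{n-1}$.*

*Proof.* For each $a\in\mathcal A$, the Jacobian criterion shows that the $n$ entries of $f(\cdot,a)$ are algebraically dependent. Algebraically dependent polynomials of degree at most $D$ and transcendence degree $k$ have a nonzero annihilating polynomial of degree at most $D^k$ [22]. Hence some nonzero $P_a$ of degree at most $D^{n-1}$ vanishes on the image of $f(\cdot,a)$.

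Multiply $\prod_aP_a$ by a nonzero affine function that vanishes at $x_0$. The product vanishes at every reachable state. Its degree, which is at most $|\mathcal A|D^{n-1}+1$, must therefore exceed $d$. ∎

Together, Theorems 3 and 6 settle the question of levels for a polynomial system that is accessible from $x_0$. Experiments from $x_0$ over one finite alphabet can excite the monomials of every degree if and only if the system is regular.

## VI. Examples

*Flat systems.* A polynomial SISO flat system in normal form is
$$\xi_{k+1}=(\xi_{2,k},\dots,\xi_{n,k},\,g(\xi_k,u_k)),$$
with $g(\xi,\cdot)$ bijective for all $\xi$. Here $X_n=\mathbb R^n$, and regularity means that $g$ depends on $\xi_1$. Theorem 5 then applies from every initial state and covers all mixed monomials. One instance is $g=\xi_1\xi_2^2-\xi_1^3\xi_2+u$, the polynomial part of the example in [1]. This system is regular, although it is not invertible and its state Jacobian is singular at the origin.

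*The number of levels must depend on the class.* Consider the family
$$x_{k+1}=x_k+\prod_{j=1}^\nu(u_k-\lambda_j).$$
Each member is regular, with $X_1=\mathbb R$. For any alphabet with at most $\nu$ letters, some member never moves. By Remark 3 with $s=1$, an alphabet of $\nu+6$ generic letters suffices for all members and all $d$. For this family, our count is thus exact up to an additive constant.

*The levels cannot be arbitrary.* Identify $\mathbb R^2$ with $\mathbb C$, and let $x_{k+1}=(1+\mathrm iu_k)x_k$ with $x_0=1$. This system is regular, and it stays in $X_2=\mathbb C\setminus\{0\}$. For any $q$, take the levels $\tan(\pi j/(2q))$, $0\le j<q$. All reachable states then satisfy $\operatorname{Im}(x^{2q})=0$.

*Accessibility of the initial state is not enough for a single experiment.* Given an input with first letter $a$, consider $x_{k+1}=(u_k-a)x_k$ with $x_0=1$. This system is regular and $x_0\in X_1$, but $x_k=0$ for all $k\ge1$.

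## VII. Conclusion

For regular polynomial systems of bounded degree, one generic finite alphabet excites state monomials of every degree. An explicit design works for repeated experiments from an accessible state. A single input of length $O(r^{1+\varepsilon})$ works for all such systems along all trajectories that remain accessible. Without regularity, the number of levels must grow with the degree.

These results concern exact rank for noise-free data, and the constants in the proofs are large. We have not obtained lower bounds on the smallest singular value, a deterministic single input of polynomial length, or a rational alphabet that works for all degrees at once.

## References

[1] M. Alsalti, V. G. Lopez, and M. A. Müller, "On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

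[3] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489, 2025.

[4] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

[5] C. De Persis, M. Rotulo, and P. Tesi, "Learning controllers from data via approximate nonlinearity cancellation," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] A. Sasfi, F. Dörfler, I. Markovsky, and J. Eising, "Data-driven control of polynomial systems using implicit methods," arXiv:2611.24600, 2026.

[7] R. D. Nowak and B. D. Van Veen, "Random and pseudorandom inputs for Volterra filter identification," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[8] O. Toker and H. E. Emara-Shabaik, "Pseudo-random multilevel sequences: Spectral properties and identification of Hammerstein systems," *IMA J. Math. Control Inf.*, vol. 21, 2004.

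[9] C. De Persis and P. Tesi, "Designing experiments for data-driven control of nonlinear systems," *IFAC-PapersOnLine*, 2021.

[10] N. Musavi, Z. Guo, G. Dullerud, and Y. Li, "Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees," in *Proc. NeurIPS*, 2024.

[11] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "A zero-one law for one-shot system identification," arXiv:2607.15832, 2026.

[12] E. D. Sontag, "On the observability of polynomial systems, I: Finite-time problems," *SIAM J. Control Optim.*, vol. 17, 1979.

[13] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[14] H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Syst. Lett.*, vol. 4, 2020.

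[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[16] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, vol. 27, 1980.

[17] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the number of zero-patterns of a sequence of polynomials," *J. Amer. Math. Soc.*, vol. 14, 2001.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] J. Fox, M. Kwan, and H. Spink, "Geometric and o-minimal Littlewood–Offord problems," *Ann. Probab.*, vol. 51, 2023.

[20] C. de Boor and A. Ron, "On multivariate polynomial interpolation," *Constr. Approx.*, vol. 6, 1990.

[21] J. Heintz and C.-P. Schnorr, "Testing polynomials which are easy to compute," in *Proc. 12th ACM STOC*, 1980.

[22] M. Beecken, J. Mittmann, and N. Saxena, "Algebraic independence and blackbox identity testing," *Inform. Comput.*, vol. 222, 2013.
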